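# Rethinking the Limits of Min$k$ Complementary Labels: Exact Accuracy Ceilings for Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Min$k$ model of instance-dependent complementary label learning, a teacher scores $K$ classes and reports one of the $k$ lowest at random. We determine the best accuracy that can be guaranteed from such labels as the sample grows. We assume that the teacher is linear without biases, predicts every class somewhere, and defines the ground truth, and that the features have a positive density on $\mathbb R^d$. Let $d\ge3$ and $K\ge5$. For teachers whose weight vectors do not lie in a plane, the ceiling is $1$ for every $k$ except $k=K/2$, where it falls to exactly $2/K$. For planar teachers it is exactly $1/\min(k,K-k)$. The main step is a rigidity theorem that needs no general-position assumption: for $2\le k\le K-2$ and $k\ne K/2$, the unordered bottom-$k$ sets determine a non-planar teacher up to scaling and translation. In this range a linear program attains the ceiling. For each of the same teachers, there are feature distributions on which the linear minimizer of the complementary one-vs-the-rest risk has accuracy arbitrarily close to zero.

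## 1 Introduction

A complementary label names a class to which an instance does not belong (Ishida et al., 2017). Most theory for complementary label learning (CLL) lets this label depend on the instance only through its class. Anonymous (n.d.) proposed an instance-dependent alternative, Min$k$, in which a pre-trained teacher draws the label from the $k$ classes it finds least likely. That work also introduced a logistic complementary one-vs-the-rest loss (COVR), analyzed its logit margins, and bounded its estimation error.

Those guarantees concern the complementary loss and leave open how much classification accuracy is attainable. At a single instance the outlook is poor. The $K-k$ highest classes are never reported, so no number of labels for that instance distinguishes among them. Any further information must be shared by other instances through the structure of the teacher.

We settle how far this sharing goes for linear teachers, in the model of Section 3: no biases, every class occurs, the teacher defines the ground truth, and the feature density is positive. Call a teacher *planar* if its weight vectors lie in a two-dimensional affine plane. Our contributions are as follows.

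- **Identifiability level.** For $2\le k\le K-2$ and $K\ne2k$, Min$k$ labels determine every non-planar teacher up to scaling and translation (Theorem 1).
- **Lower bound level.** Neither exception can be removed. For $d\ge3$ and $K\ge5$, we find the exact worst-case limiting accuracy for every $k$, for both planar and non-planar teachers (Theorem 2).
- **Loss level.** For every teacher and every $2\le k\le K-2$, some feature distribution makes linear COVR almost always wrong, even with infinite data (Theorem 3).
- **Methodology level.** Under the hypotheses of Theorem 1, a linear program reaches limiting accuracy $1$ for every positive feature density (Theorem 4).

## 2 Related Work

**Complementary and partial labels.** Consistent methods are known for uniform complementary labels (Ishida et al., 2017; 2019) and for class-dependent ones with a known invertible transition matrix (Yu et al., 2018). Mai et al. (2026) give a Fano-type lower bound, also for instance-independent labels. The standard learnability condition for partial labels requires every wrong class to be ruled out with positive probability at each instance (Cour et al., 2011; Liu & Dietterich, 2014). Min$k$ violates this condition everywhere once $k\le K-2$. The closest work is Anonymous (n.d.), which defines Min$k$ but proves neither identifiability nor a limit on accuracy.

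**Linear models from ordinal feedback.** Fotakis et al. (2022) learn linear sorting functions from noisy rankings under Gaussian features. Finlayson et al. (2026) study what token rankings reveal about an output layer. A Min$k$ label carries no order information within the bottom set or its complement, and our results allow any positive feature density.

**Geometric reconstruction.** The regions on which the top-$k$ set is constant form the normal fan of the $k$-set polytope (Edelsbrunner et al., 1997; Schmitt & Spehner, 2006). Recovering sites from a first-order diagram is classical (Ash & Bolker, 1985). Our proof borrows parallel redrawings (Whiteley, 1996), rotating hyperplanes (Lovász, 1971), and the propagation of a scale through triangles (Shephard, 1963). These quickly handle weights in general position (Appendix A.1). The main work is to handle all other configurations when $K\ne2k$. It ends with an Euler count modeled on Melchior's (1941) proof of the Sylvester–Gallai theorem. We know of no earlier rigidity theorem for bottom-$k$ sets in this generality.

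## 3 Preliminaries

A *teacher* is an array $W=(w_1,\dots,w_K)$ of vectors in $\mathbb R^d$ such that each class $j$ uniquely maximizes the score $w_j\cdot x$ for some $x$. Equivalently, the $w_j$ are the distinct vertices of a convex polytope. In particular, no three are collinear.

**Assumption 1.** *The feature $X$ has a law $P$ with an everywhere positive density on $\mathbb R^d$. The ground-truth label is $Y=\arg\max_j w_j\cdot X$.*

**Definition 1 (Min$k$).** *Fix a known $k$ with $1\le k\le K-1$. Let $M_W(x)$ be the set of the $k$ classes with lowest scores at $x$. Given $X$, the complementary label $\bar Y$ is uniform on $M_W(X)$.*

This is the process of Anonymous (n.d.) when the pre-trained model is the softmax of these scores. Ties have probability zero. Throughout, we write
$$\kappa=\min(k,K-k).$$

A learner receives $n$ independent copies of $(X,\bar Y)$ and returns a possibly randomized classifier $\hat h_n$.

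**Definition 2 (Accuracy ceiling).** *The ceiling of a family $\mathcal W$ of teachers is*
$$\sup_{\text{learners}}\ \inf_{W\in\mathcal W,\ P}\ \liminf_{n\to\infty}\ \Pr[\hat h_n(X)=Y],$$
*where $P$ ranges over the laws in Assumption 1.*

For a logit vector $g\in\mathbb R^K$, the COVR loss is
$$\bar\ell_{\rm COVR}(\bar y,g)=\log(1+e^{g_{\bar y}})+\frac1{K-1}\sum_{j\ne\bar y}\log(1+e^{-g_j}).$$

## 4 The Limits of Learning from Min$k$ Labels

### 4.1 Identifiability of the Teacher

Call an arbitrary array $V=(v_1,\dots,v_K)$ in $\mathbb R^d$ *compatible* with $W$ if, for almost every $x$,
$$v_i\cdot x\le v_j\cdot x\qquad\text{whenever } i\in M_W(x),\ j\notin M_W(x).$$

**Theorem 1.** *Let $W$ be a non-planar teacher and let $2\le k\le K-2$. If $K=2k$, assume also that no four weight vectors are coplanar. Then every compatible array has the form $v_j=\lambda w_j+t$ with $\lambda\ge0$ and $t\in\mathbb R^d$.*

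Thus the labels determine the teacher's entire ranking at every instance. The statement uses only the support of $\bar Y$ given $X$, so it also covers annotators who choose within $M_W(x)$ with unknown positive probabilities.

The idea is to take two classes tied near the top and move $x$ to $-x$ while keeping them tied. The pair must cross the boundary that the labels reveal. If the crossing points span the hyperplane of ties, they determine that hyperplane. They can fail to span it only when the pair lies in a plane that splits the other weight vectors almost evenly. Appendix A shows that such planes cannot combine to allow a second solution when $K\ne2k$.

### 4.2 Exact Accuracy Ceilings

**Theorem 2.** *Let $d\ge3$, $K\ge5$ and $1\le k\le K-1$. The accuracy ceilings are:*

| Family | $K\ne2k$ | $K=2k$ |
|---|---|---|
| Non-planar teachers | $1$ | $2/K$ |
| Planar teachers | $1/\min(k,K-k)$ | $2/K$ |

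*When $K=2k$, the bound $2/K$ persists for any fixed, known $P$ and for teachers of any prescribed affine dimension $r$ with $2\le r\le\min(d,k)$.*

With ten classes and a non-planar teacher, Min4 and Min6 therefore permit perfect limiting accuracy. Under Min5, no method can guarantee more than $20\%$.

### 4.3 Analysis of COVR

**Theorem 3.** *Let $W$ be any teacher, $2\le k\le K-2$ and $\varepsilon>0$. There is a finite Gaussian mixture $P$ for which the expected COVR risk has a unique minimizer over linear logits $g_j(x)=v_j\cdot x$, and this minimizer has accuracy at most $\varepsilon$.*

The model class here contains the teacher, and the risk is minimized exactly. A sharper estimation error bound for COVR therefore cannot give a classification guarantee under Assumption 1 alone.

## 5 Methodology

### 5.1 Bottom-$k$ Margin Loss

Anonymous (n.d.) motivates COVR by comparing the complementary logit with the largest other logit. We compare it with the average of the $k$ smallest logits:
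$$\bar\ell_k(\bar y,g)=g_{\bar y}-\frac1k\min_{|I|=k}\sum_{j\in I}g_j .$$
This convex function is a structured perceptron loss (see Blondel et al., 2020), with the average over the unobserved target set replaced by its unbiased estimate $g_{\bar y}$.

Rescale each training instance to unit length, which changes no label. We solve
$$\min_V\ \frac1n\sum_{i=1}^n\bar\ell_k(\bar y_i,Vx_i)\quad\text{subject to}\quad\sum_jv_j=0,\qquad\frac1n\sum_{i=1}^nv_{\bar y_i}\cdot x_i=-1.\tag{1}$$
The standard identity
$$-\min_{|I|=k}\sum_{j\in I}g_j=\min_{\theta\in\mathbb R}\Big\{\sum_j(\theta-g_j)_+-k\theta\Big\}$$
turns (1) into a linear program with $O(K(n+d))$ variables and constraints.

### 5.2 Theoretical Analysis

**Theorem 4.** *Suppose that Assumption 1 and the hypotheses of Theorem 1 hold. Almost surely, (1) has a solution for all large $n$, and every sequence of solutions converges to a positive multiple of the centered teacher $(w_j-K^{-1}\sum_iw_i)_j$. The accuracy of the resulting argmax classifier tends to $1$.*

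For these teachers, Theorems 3 and 4 show that replacing linear COVR by (1) raises the worst-case limiting accuracy over feature distributions from $0$ to $1$.

## 6 Conclusion

We determined the accuracy ceiling of Min$k$ labels for linear teachers without biases under positive feature densities, for $d\ge3$ and $K\ge5$. Planar weights and the choice $k=K/2$ are the only obstructions to perfect limiting accuracy, and we computed the worst-case cost of each.

The study has three limitations. First, it does not cover biases, nonlinear teachers, or features confined to a cone, so it does not predict accuracies on the image benchmarks of Anonymous (n.d.). Second, the positive results are asymptotic for each teacher and distribution, and we give no uniform sample bound. Third, at $K=2k$ we determine the worst case and the general-position case, but do not classify every individual teacher.

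## References

Anonymous. Rethinking one-vs-the-rest loss for instance-dependent complementary label learning. Manuscript under double-blind review, n.d.

P. Ash and E. Bolker. Recognizing Dirichlet tessellations. *Geometriae Dedicata*, 1985.

M. Blondel, A. Martins, and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 2011.

H. Edelsbrunner, P. Valtr, and E. Welzl. Cutting dense point sets in half. *Discrete & Computational Geometry*, 1997.

M. Finlayson, A. Grivas, X. Ren, and S. Swayamdipta. Token rankings are unforgeable language model signatures. arXiv:2606.04459, 2026.

D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Linear label ranking with bounded noise. *NeurIPS*, 2022.

T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. *NeurIPS*, 2017.

T. Ishida, G. Niu, A. Menon, and M. Sugiyama. Complementary-label learning for arbitrary losses and models. *ICML*, 2019.

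L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

L. Lovász. On the number of halving lines. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 1971.

T.-H. Mai, C.-K. Chiang, H.-H. Shih, G. Niu, M. Sugiyama, and H.-T. Lin. Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586, 2026.

E. Melchior. Über Vielseite der projektiven Ebene. *Deutsche Mathematik*, 1941.

D. Schmitt and J.-C. Spehner. $k$-set polytopes and order-$k$ Delaunay diagrams. *ISVD*, 2006.

G. Shephard. Decomposable convex polyhedra. *Mathematika*, 1963.

W. Whiteley. Some matroids from discrete applied geometry. *Contemporary Mathematics* 197, 1996.

X. Yu, T. Liu, M. Gong, and D. Tao. Learning with biased complementary labels. *ECCV*, 2018.

# Appendix

Appendix A proves Theorem 1. Appendix B proves Theorems 2, 3 and 4.

## A Proof of Theorem 1

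We identify class $j$ with the point $w_j$. The words *above*, *below* and *tied* refer to the scores of $W$. A *generic* vector of a subspace is one outside a suitable finite union of proper subspaces. For an affine flat $\Pi$, let $\Pi^\perp$ be the orthogonal complement of its direction space. Put $H_{ab}=(w_a-w_b)^\perp$.

For $x$ without ties, let $S(x)$ be the set of the $\kappa$ highest classes. It is either $M_W(-x)$ or the complement of $M_W(x)$. Fix a compatible $V$. By continuity,
$$v_i\cdot x\ge v_j\cdot x\qquad(i\in S(x),\ j\notin S(x))$$
for every $x$ without ties. Note that $2\le\kappa\le K/2$.

Let $A_a(x)$ and $B_a(x)=A_a(-x)$ count the classes strictly above and strictly below $a$. Define the closed cone
$$F_a=\{x:A_a(x)\le\kappa-1\}.$$
Let $N_a$ be the nonempty open cone on which $a$ is the unique highest class.

Since no three classes are collinear, three-way ties have codimension two. Along a generic polygonal path, therefore, each class moves by one position at a time, and $S$ changes by single exchanges.

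### A.1 Parallel Pairs

Call $a$ *critical* at $x$ if $A_a(x)<\kappa$ and $B_a(x)<K-\kappa$.

**Lemma 1.** *If $a$ and $b$ are critical at $x$, then $(v_a-v_b)\cdot x=0$.*

*Proof.* We have $a\in S(y)$ for generic $y\in x+N_a$, and $a\notin S(y)$ for generic $y\in x-N_a$. So $v_a\cdot y$ is at least the $\kappa$-th largest entry of $Vy$ in the first case, and at most that entry in the second. Letting $y\to x$ shows that $v_a\cdot x$ is the $\kappa$-th largest entry of $Vx$. The same holds for $b$. $\square$

Call a pair $ab$ *parallel*, with *scale* $\lambda\in\mathbb R$, if $v_a-v_b=\lambda(w_a-w_b)$. We then call $b$ a *partner* of $a$. A nonparallel pair defines the plane
$$\Pi_{ab}=w_a+\operatorname{span}(w_a-w_b,\ v_a-v_b).$$
We use two elementary facts.

**(W)** Suppose that at some $x$ the classes $a,b$ are tied, no third class shares their score, and $A_a(x)=\kappa-1$. Then $ab$ is parallel. Indeed, Lemma 1 applies on a neighborhood of $x$ in $H_{ab}$.

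**(T)** Suppose that $pa$ and $pb$ are parallel. If their scales agree, then $ab$ is parallel with that scale. Otherwise $ab$ is nonparallel and $\Pi_{ab}$ is the plane through $a,b,p$. This follows from the linear independence of $w_a-w_p$ and $w_b-w_p$.

Call $ab$ *shallow* if $B_a(x)\ge K-\kappa$ for some $x\in H_{ab}$. Call a plane $\Pi$ through a class $a$ *heavy* if $\Pi^\perp\subseteq F_a$. All classes in a heavy plane are critical at every $x\in\Pi^\perp$. Lemma 1 therefore gives:

**(H)** A heavy plane containing a nonparallel pair $ab$ equals $\Pi_{ab}$.

**Lemma 2.**

*(i) Two classes in a common set $S(x)$ form a shallow pair. So do a class on a heavy plane and a class off that plane.*

*(ii) If $ab$ is shallow and nonparallel, then $\Pi_{ab}$ is heavy, and $B_a\ge K-\kappa$ throughout one of the two open halves of $H_{ab}\setminus\Pi_{ab}^\perp$.*

*Proof.* (i) In both cases we can name the classes $a,b$ and choose $x\in F_a$ with $b$ strictly above $a$. Take $c\in N_a$ and $t>0$ such that $a,b$ tie at $x+tc$. Every other class weakly above $a$ there was strictly above $a$ at $x$. Hence $B_a(x+tc)\ge K-\kappa$.

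(ii) The sets $U^+=\{B_a\ge K-\kappa\}$ and $U^-=\{A_a\ge\kappa\}$ are disjoint and relatively open in $H_{ab}$. Moreover, $U^+\ne\emptyset$ and $-U^+\subseteq U^-$. At the remaining points of $H_{ab}$ both classes are critical, so those points lie in $\Pi_{ab}^\perp$ by Lemma 1. By connectedness, one open half lies in $U^+$, and the opposite half lies in $U^-$. Points of $\Pi_{ab}^\perp$ are limits of points of $U^+$, so they are not in $U^-$. Thus $\Pi_{ab}$ is heavy. $\square$

**Lemma 3.** *If every shallow pair is parallel, the conclusion of Theorem 1 holds.*

*Proof.* By (T), on any set of at least two pairwise parallel classes we have $v_j=\lambda w_j+t$ for a unique $(\lambda,t)$. When $S$ changes to $S'$ along a generic path, the classes in $S\cup S'$ are pairwise parallel by Lemma 2(i) and (W). So all sets $S(x)$ have the same $(\lambda,t)$. Every class belongs to one of them, and compatibility forces $\lambda\ge0$. $\square$

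Suppose that $ab$ is shallow and nonparallel, and take a generic $x\in\Pi_{ab}^\perp$. Perturbing $x$ and $-x$ into the half given by Lemma 2(ii) yields $A_a(\pm x)+2\le\kappa$. Thus $\Pi_{ab}$ contains at least $K-2\kappa+4\ge4$ classes. With Lemma 3, this proves Theorem 1 when no four classes are coplanar.

**For the rest of Appendix A, assume that $K>2\kappa$ and that some shallow pair is nonparallel.** It remains to derive a contradiction.

### A.2 Decomposition into Clusters

**Lemma 4.** *For every nonparallel pair $ab$, the plane $\Pi_{ab}$ is heavy. If $ab$ is not shallow, it is the only heavy plane through $a$.*

*Proof.* First, every class lies on a heavy plane. Take a shallow nonparallel pair $ij$, so that $\Pi_{ij}$ is heavy. For a class $p\notin\Pi_{ij}$, both $pi$ and $pj$ are shallow. By (T) they are not both parallel, so Lemma 2(ii) gives a heavy plane through $p$.

For shallow $ab$, the claim is Lemma 2(ii). Otherwise, every heavy plane through $a$ contains $b$ by Lemma 2(i), and so equals $\Pi_{ab}$ by (H). $\square$

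Let $C_a$ be the cone generated by $w_b-w_a$ over all partners $b$ of $a$. It is pointed, because $a$ is a vertex of the teacher's polytope.

**Lemma 5.**

*(i) The cone $C_a$ has dimension at least three.*

*(ii) Let $\Lambda$ be a line through $a$. Suppose that some $y\in\Lambda^\perp$ places every partner of $a$ outside $\Lambda$ strictly below $a$. Then at most one heavy plane contains $\Lambda$.*

*Proof.* We first show that
$$y\cdot u\le0\ \text{ for all }u\in C_a\quad\Longrightarrow\quad F_a+y\subseteq F_a.\tag{2}$$
For generic $x\in F_a$, the other classes cross $a$ one at a time along $x+ty$, $t\ge0$. If $b$ raised $A_a$ from $\kappa-1$ to $\kappa$, it would be a partner by (W), with $y\cdot(w_b-w_a)>0$. This is excluded. Every $x\in F_a$ is a limit of generic points of $x+N_a\subseteq F_a$, so (2) follows by closedness.

Next, if $\Lambda$ is a line through $a$ and $x$ is generic in $\Lambda^\perp$, then
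$$x\text{ and }-x\text{ do not both lie in }F_a.\tag{3}$$
Otherwise $K\le2(\kappa-1)+2$, because $\Lambda$ contains at most two classes.

(i) Suppose that all partners lie in a plane $\Pi$ through $a$. The teacher is non-planar, so some class $p$ is outside $\Pi$. Then $ap$ is nonparallel and $\Pi_{ap}\ne\Pi$ is heavy. By (2), $F_a$ contains $\Pi_{ap}^\perp+\Pi^\perp$. This subspace has codimension at most one, contradicting (3).

(ii) Suppose that distinct heavy planes $\Pi,\Pi'$ contain $\Lambda$. The admissible vectors $y$ form an open subset of $\Lambda^\perp$, so choose one outside $\Pi^\perp\cup\Pi'^\perp$. By (2), $F_a$ contains $G=\Pi^\perp+\mathbb R_+y$ and $G'=\Pi'^\perp+\mathbb R_+y$. These are half-spaces of $\Lambda^\perp$ with different boundaries. Hence $G\cap(-G')$ has nonempty interior in $\Lambda^\perp$, contradicting (3). $\square$

**Lemma 6.** *The classes split into at least two non-planar clusters, each of the form $Z=\{j:v_j=\phi_Z(w_j)\}$ with $\phi_Z(w)=\lambda_Zw+t_Z$. Call a parallel pair joining different clusters a bridge. Then:*

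*(i) each class belongs to at most one bridge;*

*(ii) every nonparallel pair is shallow;*

*(iii) the bridges between two given clusters, viewed as segments, have a common point.*

*Proof.* Fix $a$, and call a partner $u$ *extreme* if it generates an extreme ray of $C_a$. Exposing this ray and applying Lemma 5(ii) shows that at most one heavy plane contains the line $au$. If a partner $b$ has a different scale from $u$, then the plane $aub$ is heavy, by (T) and Lemma 4. So all partners whose scale differs from that of $u$ lie in a single plane through $a,u$.

If two extreme partners $u,u'$ had different scales, all partners would lie in the plane $auu'$, contradicting Lemma 5(i). The extreme partners therefore share a scale $\lambda_a$. If two partners $b,b'$ had scales other than $\lambda_a$, all extreme partners would lie in the plane $abb'$, again a contradiction. Thus at most one partner has a scale other than $\lambda_a$.

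Put $Z(a)=\{j:v_j-v_a=\lambda_a(w_j-w_a)\}$. It contains $a$ and its extreme partners, so it is non-planar. Each $b\in Z(a)$ has at least three partners of scale $\lambda_a$. Hence $\lambda_b=\lambda_a$ and $Z(b)=Z(a)$. This gives the partition and (i). There are at least two clusters because a nonparallel pair exists.

Now fix clusters $Z\ne Z'$ and put $\psi=\phi_Z-\phi_{Z'}$. For $a\in Z$ we have $\psi(w_a)\ne0$, so $\Lambda_a=w_a+\mathbb R\psi(w_a)$ is a line. For $b\in Z'$,
$$v_a-v_b=\psi(w_a)+\lambda_{Z'}(w_a-w_b).$$
Thus $ab$ is a bridge exactly when $b\in\Lambda_a$. Otherwise $\Pi_{ab}$ is the plane through $\Lambda_a$ and $b$. Since $Z'$ is non-planar, every $\Lambda_a$ lies in at least two heavy planes. Lemma 4 now gives (ii).

We claim that $\psi$ has a zero $o\in\operatorname{conv}Z$. If $\psi$ is constant, take a generic $y$ orthogonal to its value, and let $a$ maximize $y\cdot w_a$ over $Z$. If $\psi$ has a zero $o\notin\operatorname{conv}Z$, let $y$ be an outer normal exposing an extreme ray $\mathbb R_+(w_a-o)$ of the pointed cone generated by $Z-o$.

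In either case, $y\in\Lambda_a^\perp$ places all of $Z\setminus\Lambda_a$ strictly below $a$. The cone $C_a$ is generated by partners in $Z$, so the same holds for every partner outside $\Lambda_a$. This contradicts Lemma 5(ii) and proves the claim.

The line of each bridge between $Z$ and $Z'$ therefore passes through $o$. A line through two vertices meets the teacher's polytope only in the segment between them, which proves (iii). $\square$

Lemmas 2(ii) and 6(ii) give the following consequence:
$$ab\text{ nonparallel},\quad x\in H_{ab},\quad A_a(x),B_a(x)<K-\kappa\quad\Longrightarrow\quad x\in\Pi_{ab}^\perp.\tag{4}$$

### A.3 Axes

For a pair $ab$, remove from $H_{ab}$ all $x$ at which a third class shares their score. Call the remaining components *chambers*. The count $A_a$ is constant on each chamber. A chamber is *good* if $A_a\in\{\kappa-1,\kappa\}$ there. Since $K>2\kappa$, on a good chamber we have
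$$\kappa-1\le A_a,\ B_a\le K-\kappa-1.\tag{5}$$
An *axis* is a bridge that has a good chamber.

**Lemma 7.** *An axis exists, and every chamber of an axis is good. Every plane through an axis and a third class contains another axis whose segment crosses it. If that plane contains exactly two axes, it contains an odd number of classes.*

*Proof.* Follow a generic path that visits $N_j$ and $-N_j$ for every $j$. Every class occupies position $\kappa+1$ from the top at some time. So this position passes, at some time, between classes of different clusters. They tie in a good chamber, and (4) and (5) force them to be parallel. They form an axis.

Let $ab$ be any axis. A facet of a good chamber lies in $\Pi^\perp$, where $\Pi$ is a plane through $a,b$ and a third class $p$. We prove the assertions about $\Pi$ and show that the chamber across this facet is good. The adjacency graph of the chambers is connected, and every such plane supplies a facet, so this suffices.

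Interchanging $a,b$ if necessary, assume that $p$ is outside the cluster of $a$. Then $ap$ is nonparallel by Lemma 6(i). The upper bounds in (5) persist on the facet, so (4) gives $\Pi^\perp\subseteq\Pi_{ap}^\perp$. Hence $\Pi=\Pi_{ap}$ is heavy.

At a generic point $x$ of the facet, put $A=A_a(x)$, $B=B_a(x)$ and $\sigma=\kappa-\max(A,B)\ge1$. The classes in $\Pi$ form a convex polygon with
$$m=K-A-B=2\sigma+(K-2\kappa)+|A-B|\ge2\sigma+1$$
vertices. Number them cyclically modulo $m$. Call a chord *long* if it has at least $\sigma-1$ vertices strictly on each side. The long chords at $i$ lead to $i+\sigma,\dots,i+m-\sigma$. By (5), the axis $ab$ is long.

Every long chord is parallel. Otherwise it is shallow, and its plane is $\Pi$ by (H). Start from whichever of $\pm x$ has $\max(A,B)$ classes above $\Pi$, and perturb into the half given by Lemma 2(ii). At least $\max(A,B)+(\sigma-1)+2=\kappa+1$ classes are then weakly above the chord, contradicting that lemma.

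There are three cases.

*Case 1: $m\ge2\sigma+3$.* At least three vertices are joined by long chords to both $i$ and $i+1$. By Lemma 6(i), one of them forms a bridge with neither. So consecutive vertices always share a cluster. This is impossible, because $ab$ is a bridge.

*Case 2: $m=2\sigma+2$.* Suppose that $(0,\sigma)$ is a bridge. The long chords $(0,\sigma+1)$ and $(\sigma,2\sigma+1)$ are then not bridges. Hence $(\sigma+1,2\sigma+1)$ is a bridge between the same two clusters as $(0,\sigma)$. These segments are disjoint, contradicting Lemma 6(iii).

By cyclic symmetry, $i$ and $i+\sigma$ always share a cluster. So do $i$ and $i+2\sigma=i-2$, and the cluster of a vertex depends only on its parity. The axis $ab$ must be a diameter $(i,i+\sigma+1)$, with $\sigma+1$ odd. All $\sigma+1\ge3$ diameters are therefore bridges, and they cross one another.

Each diameter has $\sigma$ vertices on either side. Its two chambers adjacent to $x$ thus have count $A+\sigma$, which is the count in our good chamber. So all diameters are axes, and the neighboring chamber is good.

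*Case 3: $m=2\sigma+1$.* Here $A=B=\kappa-\sigma$. A long chord has $\sigma-1$ vertices on one side and $\sigma$ on the other. Its two chambers adjacent to $x$ have counts $\kappa-1$ and $\kappa$, so both are good.

The long chords form a single cycle, since $\gcd(\sigma,m)=1$. This cycle changes cluster along $ab$, so it contains a second bridge, which is an axis. The two axes have no common endpoint. They cross, because neither side of $ab$ has the $\sigma+1$ vertices needed to hold a long chord. Finally, $m$ is odd. $\square$

### A.4 The Euler Count

For an axis $ab$, Lemma 7 and continuity show that $w_a\cdot x$ is the $(\kappa+1)$-th largest score throughout $H_{ab}$. For two axes $ab$ and $a'b'$, the vector $w_a-w_{a'}$ is therefore orthogonal to $H_{ab}\cap H_{a'b'}$. It lies in the span of their directions, so their lines meet.

The axes are not all coplanar. Indeed, since the teacher is non-planar, a given axis spans at least two planes with other classes, and each contains another axis. Lines that meet pairwise and are not all coplanar are concurrent. Translate $W$ so that their common point is the origin. By Lemma 7, the origin is interior to every axis segment.

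Choose a three-dimensional subspace $\Gamma$ such that orthogonal projection onto $\Gamma$ preserves the linear independence of every independent set of at most three $w_j$. Almost every choice works. On the unit sphere of $\Gamma$, draw the great circle orthogonal to each axis. The circles are distinct and have no common point. They divide the sphere into convex polygonal faces, each with at least three sides and contained in an open hemisphere.

Call a class *free* if it is not an endpoint of an axis, and put
$$f(x)=\#\{j\text{ free}:w_j\cdot x>0\}.$$
On an open edge of the circle of an axis $ab$, no third class has score zero. Otherwise Lemma 7 would put that point on a second circle. So $f$ is constant on each open edge. Every other axis contributes exactly one class to $A_a\in\{\kappa-1,\kappa\}$. Hence **$f$ takes at most two values over all edges**.

Give a corner of a face weight $2$ if $f$ differs on its two edges, and weight $1$ otherwise.

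*Every vertex has total weight at least $6$.* This is immediate if three or more circles meet there. If exactly two meet, the classes with score zero are those in the plane of the two axes. By Lemma 7, an odd number of them are free. So $f$ changes parity when we pass through the vertex along either circle. At least two of the four corners then have weight $2$.

*A face with $s$ sides has total weight at most $3s-6$.* The great circle orthogonal to a free class meets no open edge. It can therefore cut a face only along a diagonal.

- If $s=3$, there is no diagonal. Then $f$ agrees on all three edges, and the weight is $3$.
- If $s=4$, each free class contributes equally to the two pairs of opposite edges. The values of $f$ in cyclic order thus satisfy $f_1+f_3=f_2+f_4$ and cannot alternate. A two-valued cyclic sequence has an even number of changes, so there are at most two. The weight is at most $6$.
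- If $s=5$, there are at most four changes, and the weight is at most $9$.
- If $s\ge6$, the weight is at most $2s\le3s-6$.

Let $n_0,n_1,n_2$ count the vertices, edges and faces. Summing the weights in both ways gives $6n_0\le6n_1-6n_2$. This contradicts Euler's formula $n_0-n_1+n_2=2$.

Every shallow pair is therefore parallel, and Lemma 3 completes the proof of Theorem 1. $\square$

## B Remaining Proofs

### B.1 Proof of Theorem 2

**Attaining the ceilings.** Choose an array $\hat V$ with no score ties on the sample and with $\bar y_i\in M_{\hat V}(x_i)$ for all $i$. Almost surely one exists, namely $W$. Off the sample, break ties by index.

The sets $\{(x,j):j\notin M_V(x)\}$ are defined by a bounded number of linear inequalities, so they have finite VC dimension. Uniform convergence gives $\Pr[\bar Y\notin M_{\hat V}(X)]\to0$. Consequently,
$$\Pr[M_{\hat V}(X)\ne M_W(X)]\le k\Pr[\bar Y\notin M_{\hat V}(X)]\to0.$$
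The disagreement probability at $-X$ also tends to zero, because the law of $-X$ is absolutely continuous with respect to $P$.

Both $M_W(-X)$ and the complement of $M_W(X)$ contain $Y$. Guessing uniformly in the smaller of their estimates gives limiting accuracy $1/\kappa$ for every teacher. This attains every entry of the table except the non-planar one with $K\ne2k$ and $\kappa\ge2$. Theorem 4 attains that entry.

**Impossibility of doing better.** Assume $\kappa\ge2$. For each $\varepsilon>0$, we construct a law $P$ and $\kappa$ teachers with the same map $M_W$, whose $\kappa$ predictions are pairwise different with probability at least $1-\varepsilon$. The training sample has the same law under all of them. For every $n$, the average accuracy of any learner is then at most $1/\kappa+\varepsilon$. Hence one of the teachers has limit inferior at most $1/\kappa+\varepsilon$.

*Construction for $K=2k$.* Fix any $P$. Choose pairwise non-proportional unit vectors $u_1,\dots,u_k$ spanning an $r$-dimensional space. For $s\le k$ and $0<\delta<1$, define the norm
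$$\|u\|_s^2=\|u\|^2-(1-\delta)(u\cdot u_s)^2 .$$
Teacher $s$ gives the classes $(j,\pm)$ the weights $\pm u_j/\|u_j\|_s$. These are distinct points of an ellipsoid, so they form a teacher of affine dimension $r$.

The bottom $k$ classes are exactly those with negative scores, whatever $s$ is. As $\delta\to0$, the $s$-th pair has length $\delta^{-1/2}$ while all other lengths stay bounded. So teacher $s$ predicts a class in pair $s$ with probability tending to one. Taking $r=2$ and $r=3$ gives the planar and non-planar entries. The choice $r=3$ is allowed because $k\ge3$.

*Planar construction for $K\ne2k$.* Now $K>2\kappa$. Place $p_1,\dots,p_K$ in cyclic order on a convex polygon. Let $p_1,\dots,p_\kappa$ lie along its horizontal top edge, with endpoints $p_1,p_\kappa$ and distinct abscissas $\xi_i$. Let the other points be its remaining vertices.

Let $L_i$ be the line through $p_i,p_{i+\kappa}$, with indices modulo $K$. The lines $L_{i-\kappa}$ and $L_i$ cross transversally at $p_i$. For $i=1,\dots,\kappa$, the $2\kappa$ indices of these lines are distinct.

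To form teacher $s\le\kappa$, lower each $p_i$ with $i\le\kappa$ by $\delta(\xi_i-\xi_s)^2$, and translate its two lines with it. Keep the other lines fixed, and redefine each remaining $p_i$ as $L_{i-\kappa}\cap L_i$. For small $\delta>0$, the top edge becomes a strictly concave chain with highest point $p_s$, and all other turns stay strict. The result is a convex $K$-gon in which each vector $p_{i+\kappa}-p_i$ has only been multiplied by a positive number.

These directions determine the top-$\kappa$ sets. To see this, let $z_j=p_j\cdot x$ be distinct scores. Their superlevel sets are cyclic intervals. We claim that $\{i+1,\dots,i+\kappa\}$ is the top set exactly when
$$z_{i+\kappa}>z_i\quad\text{and}\quad z_{i+1}>z_{i+\kappa+1}.$$
Necessity is clear. Conversely, assume these inequalities. If $z_i>z_{i+1}$ or $z_{i+\kappa+1}>z_{i+\kappa}$, some superlevel set would alternate on $i,i+1,i+\kappa,i+\kappa+1$, which is impossible. So both ends of the interval exceed both outside neighbors, and the interval is a superlevel set.

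All $\kappa$ teachers therefore have the same map $M_W$. Near the upward unit vector, teacher $s$ predicts $s$. Take $P$ to be a Gaussian on $\mathbb R^d$ centered there with small variance. $\square$

### B.2 Proof of Theorem 3

Put $q_j(x)=k^{-1}\mathbb 1\{j\in M_W(x)\}$. The COVR risk separates over classes as $\sum_j\mathbb E\,J(q_j(X),v_j\cdot X)$, where
$$J(q,t)=q\log(1+e^t)+\frac{1-q}{K-1}\log(1+e^{-t}).$$
The derivative $\partial_tJ$ is strictly increasing in both $q$ and $t$.

Fix an open cone $O$ on which the ranking is constant, with $a$ first and $b$ second. Since $2\le k\le K-2$, we have $q_a=q_b$ on $O\cup(-O)$.

Along a generic path from $O$ to $-O$, classes leave the top $\kappa$ one at a time. So at some $e_1$ without ties, exactly one of $a,b$ is in the top $\kappa$. A class $j$ is in the top $\kappa$ at $e_1$ exactly when $(q_j(e_1),q_j(-e_1))=(0,1/k)$. After replacing $e_1$ by $-e_1$ if necessary, we obtain
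$$q_a(e_1)\ge q_b(e_1),\qquad q_a(-e_1)\le q_b(-e_1),\tag{6}$$
with at least one inequality strict.

Complete $e_1$ to a basis with $e_2,\dots,e_d\in O$. Choose $\eta>0$ such that $x_0=e_2+\eta e_1\in O$. Assume $\varepsilon<1$, and let $P_0$ put mass $1-\varepsilon/2$ at $x_0$ and spread the rest equally over the points $\pm e_i$. In the coordinates $t_i=v_j\cdot e_i$, the risk of class $j$ under $P_0$ has the form
$$\sum_{i=1}^d f_{j,i}(t_i)+\chi_j(t_2+\eta t_1).$$
Each $f_{j,i}$ is strictly convex and tends to infinity in both directions. Each $\chi_j$ is convex and nonnegative. So the minimizer exists and is unique.

We have $\chi_a=\chi_b=:\chi$ and $f_{a,2}=f_{b,2}$, while (6) gives $f'_{a,1}>f'_{b,1}$ everywhere. For $j\in\{a,b\}$, write $t^j$ for the minimizer and $\tau_j=t^j_2+\eta t^j_1$ for its logit at $x_0$. Stationarity gives
$$f'_{j,2}(t^j_2)=-\chi'(\tau_j),\qquad f'_{j,1}(t^j_1)=-\eta\chi'(\tau_j).$$
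If $\tau_a\ge\tau_b$, these equations imply $t^a_2\le t^b_2$ and $t^a_1<t^b_1$, a contradiction. So $b$ strictly beats the true class $a$ at $x_0$.

Finally, let $P_s$ be the convolution of $P_0$ with $\mathcal N(0,s^2I)$. Each $q_j$ is constant near each atom, so the risks converge pointwise as $s\to0$. They are convex, so the convergence is locally uniform. For small $s$ their minimizers therefore exist, are unique by strict convexity, and converge to the minimizer under $P_0$. They misclassify a fixed neighborhood of $x_0$, whose $P_s$-probability eventually exceeds $1-\varepsilon$. $\square$

### B.3 Proof of Theorem 4

Center $W$, and work in the space of arrays with $\sum_jv_j=0$. Put $\tilde X=X/\|X\|$ and define
$$R(V)=\mathbb E\,\bar\ell_k(\bar Y,V\tilde X),\qquad Q(V)=-\mathbb E\,v_{\bar Y}\cdot\tilde X .$$
Let $R_n,Q_n$ be their empirical versions. Conditioning on $X$ gives
$$R(V)=\frac1k\,\mathbb E\Big[\sum_{j\in M_W(X)}v_j\cdot\tilde X-\min_{|I|=k}\sum_{j\in I}v_j\cdot\tilde X\Big]\ge0 .$$
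Because the density is positive, equality holds exactly when $V$ is compatible with $W$. By Theorem 1, the zero set of $R$ is the ray $\mathbb R_+W$.

The $k$ lowest centered scores have negative sum almost surely, so $Q(W)>0$. Rescale $W$ so that $Q(W)=1$. The function $R+|Q|$ is continuous, positively homogeneous, and zero only at the origin. Hence
$$R(V)+|Q(V)|\ge c\|V\|$$
for some $c>0$.

The summands of $R_n$ and $Q_n$ are uniformly Lipschitz in $V$. The strong law on finite nets therefore gives, almost surely,
$$\delta_n:=\sup_{\|V\|=1}\big(|R_n(V)-R(V)|+|Q_n(V)-Q(V)|\big)\to0 .$$
Every feasible $V$ has $Q_n(V)=1$, and so satisfies $R_n(V)\ge(c-\delta_n)\|V\|-1$. For large $n$, the array $W/Q_n(W)$ is feasible, and its objective tends to zero. Thus solutions exist for large $n$ and are uniformly bounded.

Every limit point $V$ of solutions has $Q(V)=1$ and $R(V)\le0$, so $V=W$. The teacher has a unique highest score almost surely. Dominated convergence now shows that the accuracy tends to $1$. $\square$
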